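\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\te}{\theta}
\newcommand{\up}{\upsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ball}{\mathcal{B}^{s_1,s_2,s_3}_{\gamma,\beta}(A)}
\newcommand{\etal}{{\it et al.\ }}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\Large\bf A short proof of the risk bounds in anisotropic functional Laplace deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function of time and two spatial variables from its Laplace convolution observed in
white noise. Benhaddou, Pensky and Rajapakshage (2017) showed that a wavelet-Laguerre thresholding estimator is
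minimax, up to a logarithmic factor, over anisotropic Laguerre-Sobolev balls. We give a short self-contained proof of
their upper and lower bounds, for the same estimator and the same threshold constant. The upper bound comes from one
scalar inequality and one sum over a hyperbolic cross, which cover all five smoothness regimes at once. The matrix
estimates it requires follow from Parseval's identity. The argument needs less smoothness than the original one, and
it lowers the power of the logarithm whenever two directions are equally difficult.

\vspace{2mm}
{\bf Keywords and phrases}: Laplace deconvolution, hard thresholding, hyperbolic cross, minimax rate

\vspace{2mm}
{\bf AMS (2000) Subject Classification}: Primary: 62G05, Secondary: 62G08, 62G20
\end{abstract}


\section{Introduction}

Suppose that one observes
\begin{equation}\label{model}
Y(t,\bx)=\int_0^t g(t-u)f(u,\bx)\,du+\eps\,\xi(t,\bx),\qquad (t,\bx)\in U=[0,\infty)\times[0,1]^2,
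\end{equation}
where the kernel $g$ is known, $\xi$ is Gaussian white noise on $U$, and $f\in L^2(U)$ is to be estimated. The model
arises in Dynamic Contrast Enhanced imaging. There $g$ describes the inflow of a contrast agent, and $f(\cdot,\bx)$
describes its retention in the voxel $\bx$.

Without the spatial variable, the problem was treated by Dey \etal (1998) for an exponential kernel and by
Abramovich \etal (2013) for general kernels. Comte \etal (2017) used Laguerre functions to turn it into a triangular
Toeplitz system, and found the growth rate of the inverse matrices. Vareschi (2015) thresholded the Laguerre
coefficients and allowed for noise in $g$. Model \eqref{model} is due to Benhaddou, Pensky and Rajapakshage (2017),
referred to below as BPR, who combined these tools with the hyperbolic wavelet approach of Benhaddou \etal (2013).
Their main result, Theorem~2, bounds the risk of a thresholding estimator. Their Theorem~1 states that this bound is
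optimal up to logarithms.

The proof of the upper bound in BPR divides the risk into three terms, subdivides these twice, and ends with five
separate cases. It relies on matrix estimates imported from Comte \etal (2017) and Vareschi (2015), which draw on the
theory of banded Toeplitz matrices. The proof of the lower bound uses a packing argument, a Fano-type lemma and a
special sequence from the preprint version of Vareschi (2015). That sequence leaves a factor of order
$\log^{-2}(1/\eps)$ in the bound derived in Section~7.1 of BPR when the time variable determines the rate, although
no such factor appears in their Theorem~1. We are not aware of another proof of either theorem.

Our objective is to prove both theorems by elementary means. Three observations suffice.
\begin{enumerate}
\item Up to a negligible remainder, thresholding a coefficient $\te$ at level $\lambda$ costs at most a multiple of
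$\min(\te^2,\lambda^2)$. We use $\lambda^2$ inside a single hyperbolic cross and $\te^2$ outside it. The cross is
shaped like a level set of the weights that define the smoothness class, so the entire outer sum, truncation bias
included, is bounded in one step.
\item In the Laguerre basis, convolution with $g$ changes norms in the same way as taking $r$-th differences, where
$r$ is the degree of ill-posedness. The matrix estimates thus reduce to sums of binomial coefficients.
\item A discrete B-spline has small $r$-th differences. Using it as the time profile reduces the lower bound to
guessing independent signs, and no logarithm is lost.
\end{enumerate}

The tools themselves are known. The first observation is a version of the oracle inequality of Donoho and Johnstone
(1994). Thresholding in tensor product bases was analyzed by Neumann and von Sachs (1997) and Neumann (2000), and
counting over hyperbolic crosses is classical (see, e.g., K\"uhn \etal (2015)). The factorization of the symbol
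behind the second observation belongs to Comte \etal (2017); we prove what we need of it. The lower bound uses the
hypercube method of Assouad (1983), and the idea of a profile with small $r$-th differences is already present in
Vareschi's construction. What is new here is the way these tools are combined.

Section~2 defines the estimator. Sections~3 and~4 state the lower and the upper bounds, and Section~5 proves them.
Section~6, which does not depend on those proofs, contains the one lemma about convolution that they use.


\section{Estimation Algorithm.}

We write $\|\cdot\|$ for the $L^2$ norm of a function, the Euclidean norm of a vector and the spectral norm of a
matrix, and $\|\cdot\|_F$ for the Frobenius norm. The indicator is $\II$, and $(g*h)(t)=\int_0^t g(t-u)h(u)\,du$.
The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $g$, the smoothness parameters and the
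threshold constant $\nu$ below. If it holds in both directions, we write $a\asymp b$. Throughout, $L=\log(1/\eps)$.

List a periodized orthonormal wavelet basis of $L^2[0,1]$ level by level as $\psi_1,\psi_2,\ldots$, placing the
scaling function in level $0$. Level $j$ contains $2^j$ wavelets, so the level $j(n)$ of $\psi_n$ satisfies
\begin{equation}\label{levels}
2^{j(n)}\le n\le 2^{j(n)+1}.
\end{equation}
Let $\ph_l(t)=e^{-t/2}\sum_{k=0}^l\binom lk(-t)^k/k!$, $l\ge0$, be the Laguerre functions, which form an orthonormal
basis of $L^2(0,\infty)$. Expand
\[
f=\sum_{\bn}\te_{\bn}e_{\bn},\qquad e_{\bn}(t,\bx)=\psi_{n_1}(x_1)\,\psi_{n_2}(x_2)\,\ph_{n_3-1}(t),
\]
where $\bn=(n_1,n_2,n_3)$ runs over triples of positive integers.

Put $g_l=\int_0^\infty g\ph_l$, and let $\bG^{(m)}$ be the $m\times m$ lower triangular Toeplitz matrix with first
column $(g_0,\,g_1-g_0,\,\ldots,\,g_{m-1}-g_{m-2})^T$. For each $(n_1,n_2)$, define
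\begin{equation}\label{thetahat}
\big(\widehat\te_{\bn}\big)_{n_3\le M}=(\bG^{(M)})^{-1}\big(\langle Y,e_{\bn}\rangle\big)_{n_3\le M}.
\end{equation}
The estimator of BPR is
\begin{equation}\label{fhat}
\widehat f=\sum_{\bn\in\Omega}\widehat\te_{\bn}\,\II\big(|\widehat\te_{\bn}|>\lambda_{n_3}\big)\,e_{\bn},
\qquad \Omega=\{\bn:\ j(n_1),\,j(n_2)\le J-1,\ n_3\le M\}.
\end{equation}
The tuning parameters $J$, $M$ and $\lambda_m$ are given in Section~4.


\section{Minimax lower bounds for the risk.}

We keep the conditions that BPR impose on the kernel.

\medskip\noindent
{\bf Assumption A1.} For some integer $r\ge1$, the kernel is $r$ times differentiable, $g$ and $g^{(r)}$ belong to
$L^1[0,\infty)$, $g^{(j)}(0)=0$ for $0\le j\le r-2$, and $g^{(r-1)}(0)=B_r\ne0$.

\medskip\noindent
{\bf Assumption A2.} The transform $G(s)=\int_0^\infty e^{-st}g(t)\,dt$ is nonzero at every finite $s$ with
$\operatorname{Re}s\ge0$.

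\medskip
The Laguerre-Sobolev ball is
\[
\ball=\Big\{f:\ \sum_{\bn}w_{\bn}\te_{\bn}^2\le A^2\Big\},\qquad
w_{\bn}=2^{2s_1j(n_1)+2s_2j(n_2)}\max(l,1)^{2s_3}e^{2\gamma l^\beta},\quad l=n_3-1.
\]
We always assume that $A,s_1,s_2>0$, and that either $\gamma=\beta=0$ and $s_3>0$, or $\gamma,\beta>0$. This includes
the range considered by BPR, who require these smoothness indices to be at least $1/2$.

To treat the three directions alike, set
\[
(p_1,p_2,p_3)=(1,1,2r),\qquad \alpha_1=s_1,\quad \alpha_2=s_2,\quad
\alpha_3=\begin{cases}s_3/(2r),&\gamma=0,\\ s_1+s_2,&\gamma>0.\end{cases}
\]
By \eqref{levels}, and because $e^{2\gamma l^\beta}$ outgrows every power of $l$ when $\gamma>0$,
\begin{equation}\label{weights}
w_{\bn}\gtrsim\prod_{i=1}^3 n_i^{2p_i\alpha_i}.
\end{equation}
Let $\alpha=\min_i\alpha_i$, and fix an index $i_0$ with $\alpha_{i_0}=\alpha$. Note that $i_0=3$ is possible only if
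$\gamma=0$. Define
\begin{equation}\label{rate}
\mu=\frac{2\alpha}{2\alpha+1},\qquad \kappa=\#\{i\ne i_0:\ \alpha_i=\alpha\},\qquad
\Delta=A^2\big(A^{-2}\eps^2\big)^{\mu}.
\end{equation}
Thus $\mu$ is the smallest of $2s_1/(2s_1+1)$, $2s_2/(2s_2+1)$ and, if $\gamma=0$, $2s_3/(2s_3+2r)$. Hence $\Delta$
is exactly the five-case rate (3.3) of BPR. The number $\kappa\in\{0,1,2\}$ counts the ties.

\begin{theorem}\label{th:lower}
Let Assumptions A1 and A2 hold. Then, for $0<\eps\le A$,
\[
\inf_{\tilde f}\ \sup_{f\in\ball}\EE\|\tilde f-f\|^2\gtrsim\Delta,
\]
where the infimum is over all estimators based on \eqref{model}.
\end{theorem}


\section{Upper bounds for the risk.}

Two lemmas lead to the upper bound. The first is Lemma~1 of BPR, which they quote from Comte \etal (2017) and
Vareschi (2015). We prove it in Section~5.

\begin{lemma}\label{lem:matrix}
Under Assumptions A1 and A2, the matrices $\bG^{(m)}$ are invertible. Let $\up_m$ be the Euclidean norm of the last
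row of $(\bG^{(m)})^{-1}$. There are positive constants, depending only on $g$, such that for all $m\ge1$
\begin{gather*}
C_{G1}m^{2r}\le\|(\bG^{(m)})^{-1}\|^2\le\|(\bG^{(m)})^{-1}\|_F^2\le C_{G2}m^{2r},\\
C_{\up1}m^{2r-1}\le\up_m^2\le C_{\up2}m^{2r-1}.
\end{gather*}
\end{lemma}

The second concerns a single coefficient.

\begin{lemma}\label{lem:scalar}
If $X\sim N(\te,\sigma^2)$ and $\lambda>0$, then
\[
\EE\big(X\,\II(|X|>\lambda)-\te\big)^2\le 9\min(\te^2,\lambda^2)+47\,\sigma^2e^{-\lambda^2/(12\sigma^2)}.
\]
\end{lemma}

The tuning parameters are those of BPR:
\begin{gather}
2^J=A^2\eps^{-2},\qquad M=\max\{m\ge1:\ \|(\bG^{(m)})^{-1}\|\le\eps^{-2}\},\label{JM}\\
\lambda_m=2\eps\sqrt{2\nu L/m}\;\|(\bG^{(m)})^{-1}\|,\qquad \nu\ge12\,C_{\up2}/C_{G1}.\label{thr}
\end{gather}
Here $\nu$ is fixed, and $C_{\up2}$, $C_{G1}$ are any constants for which Lemma~\ref{lem:matrix} holds. The formula
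for $\lambda_m$ has no meaning at $m=0$. As in Lemma~2 of BPR and its proof, $m=1,\ldots,M$ is the position of the
coefficient in the vector \eqref{thetahat}.

\begin{theorem}\label{th:upper}
Let Assumptions A1 and A2 hold, and let $\widehat f$ be given by \eqref{fhat}, \eqref{JM} and \eqref{thr}. Then, for
all sufficiently small $\eps$,
\[
\sup_{f\in\ball}\EE\|\widehat f-f\|^2\lesssim\Delta\,[\log(1/\eps)]^{\mu+\mu\kappa}.
\]
\end{theorem}

In each of its five cases, the exponent of the logarithm in Theorem~2 of BPR equals $d=\mu+\kappa$. Since $\mu<1$,
Theorem~\ref{th:upper} implies their result, and it is strictly sharper when $\kappa\ge1$.


\section{Proofs.}

For a formal power series $a(z)=\sum_{l\ge0}a_lz^l$, write
\[
\|a\|^2=\sum_{l\ge0}|a_l|^2,\qquad \|a\|_{[m]}^2=\sum_{l<m}|a_l|^2 .
\]
Let $b(z)=(1-z)\sum_{l\ge0}g_lz^l$, so that $\bG^{(m)}$ is the matrix of multiplication by $b$ modulo $z^m$.
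Lemma~\ref{lem:conv} in Section~6 shows that convolution with $g$ multiplies the generating series of the Laguerre
coefficients by $b$, that $b(0)\ne0$, and that, uniformly in $a$ and $m$,
\begin{equation}\label{key}
\|ba\|_{[m]}\asymp\|(1-z)^ra\|_{[m]},\qquad \|ba\|\asymp\|(1-z)^ra\|.
\end{equation}

\subsection{Proof of the lower bounds for the risk.}

{\bf Proof of Theorem \ref{th:lower}.}
Let $N=(A/\eps)^{2/(2\alpha+1)}\ge1$, so that $\eps^2N=A^2N^{-2\alpha}=\Delta$. Put
$m_{i_0}=\lceil N^{1/p_{i_0}}\rceil$ and $m_i=1$ for $i\ne i_0$. Then $m_1m_2m_3^{2r}\asymp N$.

{\it The time profile.} Let $D(z)=1+z+\cdots+z^{m_3-1}$ and $P=D^{r+1}$. The polynomial $P$ has at most $(r+1)m_3$
coefficients, whose sum is $m_3^{r+1}$. The Cauchy-Schwarz inequality and the triangle inequality give, respectively,
\[
\|P\|^2\ge\frac{m_3^{2r+1}}{r+1},\qquad \|(1-z)^rP\|^2=\|(1-z^{m_3})^rD\|^2\le4^rm_3 .
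\]
Let $h$ be the function whose Laguerre coefficients are the coefficients of $P/\|P\|$. Then $\|h\|=1$, and
$0<\|g*h\|\lesssim m_3^{-r}$ by \eqref{key}.

{\it The hypercube.} Let $\rho=c\,\eps m_3^r$, with $c>0$ to be chosen. For signs $\tau_{n_1n_2}=\pm1$, set
\[
f_\tau(t,\bx)=\rho\,h(t)\sum_{n_1\le m_1}\sum_{n_2\le m_2}\tau_{n_1n_2}\,\psi_{n_1}(x_1)\psi_{n_2}(x_2).
\]
Every nonzero coefficient of $f_\tau$ has weight $w_{\bn}\lesssim N^{2\alpha}$. Indeed, if $i_0\ne3$, then $h=\ph_0$
and $w_{\bn}\le m_{i_0}^{2\alpha}$. If $i_0=3$, then $\gamma=0$ and $w_{\bn}\le((r+1)m_3)^{4r\alpha}$. Hence
\[
\sum_{\bn}w_{\bn}\te_{\bn}^2\lesssim N^{2\alpha}\rho^2m_1m_2\asymp c^2\eps^2N^{2\alpha+1}=c^2A^2 .
\]
We can therefore fix $c$, independently of $\eps$ and $A$, so that all $f_\tau$ lie in $\ball$ and
$\rho\|g*h\|\le\eps$.

{\it Guessing the signs.} Let the signs be independent and uniform. The functions $(g*h)\psi_{n_1}\psi_{n_2}$ are
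orthogonal. Normalize them and complete them to an orthonormal basis of $L^2(U)$. One coordinate of $Y$ in this basis
is $\tau_{n_1n_2}\,\rho\|g*h\|+\eps Z$ with $Z\sim N(0,1)$, and the other coordinates are jointly independent of
$(\tau_{n_1n_2},Z)$. The best guess of $\tau_{n_1n_2}$ is thus the sign of that coordinate, and it is wrong with
probability at least $\Pr(Z>1)$. This bound then also holds for the guess
$\operatorname{sign}\langle\tilde f,h\psi_{n_1}\psi_{n_2}\rangle$ supplied by an arbitrary estimator $\tilde f$. By
Bessel's inequality, each wrong guess contributes at least $\rho^2$ to $\|\tilde f-f_\tau\|^2$. Consequently,
\[
\max_\tau\ \EE\|\tilde f-f_\tau\|^2\ge\Pr(Z>1)\,\rho^2m_1m_2\gtrsim\eps^2N=\Delta .
\]
\done

\subsection{Proof of the upper bounds for the risk.}

{\bf Proof of Lemma \ref{lem:matrix}.}
Since $b(0)\ne0$, the matrix $\bG^{(m)}$ is invertible, and its inverse is multiplication by $1/b$ modulo $z^m$.
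Replacing $a$ by $(1-z)^{-r}a/b$ in \eqref{key} gives $\|a/b\|_{[m]}\asymp\|(1-z)^{-r}a\|_{[m]}$. Also, for
$k\in\{r,r+1\}$,
\[
\|(1-z)^{-k}\|_{[m]}^2=\sum_{l<m}\binom{l+k-1}{k-1}^2\asymp m^{2k-1}.
\]
The last row of $(\bG^{(m)})^{-1}$ lists the first $m$ coefficients of $1/b$ in reverse order. Taking $a=1$ therefore
gives $\up_m^2\asymp m^{2r-1}$, and so $\|(\bG^{(m)})^{-1}\|_F^2=\sum_{n\le m}\up_n^2\lesssim m^{2r}$. Taking
$a=(1-z)^{-1}$, for which $\|a\|_{[m]}^2=m$, gives $\|(\bG^{(m)})^{-1}\|^2\gtrsim m^{2r+1}/m$.
\done

\noindent{\bf Proof of Lemma \ref{lem:scalar}.}
Write $X=\te+\sigma Z$ and $\delta=|X\,\II(|X|>\lambda)-\te|$. Thresholding moves $X$ by at most $\lambda$, so
$\delta\le\lambda+\sigma|Z|$. If $\sigma|Z|>\lambda/2$, this gives $\delta\le3\sigma|Z|$. If $\sigma|Z|\le\lambda/2$,
it gives $\delta\le3\lambda/2$; if moreover $|\te|\le\lambda/2$, then $|X|\le\lambda$ and $\delta=|\te|$. In every
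case
\[
\delta^2\le9\min(\te^2,\lambda^2)+9\sigma^2Z^2\,\II(\sigma|Z|>\lambda/2).
\]
Bound the indicator by $\exp\{Z^2/3-\lambda^2/(12\sigma^2)\}$ and use $9\,\EE Z^2e^{Z^2/3}=9\cdot3^{3/2}<47$.
\done

\noindent{\bf Proof of Theorem \ref{th:upper}.}
Let $f\in\ball$. Define the hyperbolic cross
\[
H=\Big\{\bn:\ \prod_{i=1}^3n_i^{p_i\alpha_i/\alpha}\le N\Big\},\qquad
N=\Big(\frac{A^2}{\eps^2L^{1+\kappa}}\Big)^{1/(2\alpha+1)} .
\]
As $\eps\to0$, we have $N\to\infty$ and $N=o(\eps^{-2})$. Every $\bn\in H$ satisfies $n_i^{p_i}\le N$ for all $i$. On
the other hand, $2^J=A^2\eps^{-2}$, and $M^{2r}\asymp\eps^{-4}$ by Lemma~\ref{lem:matrix}. In view of \eqref{levels},
$H\subset\Omega$ for small $\eps$.

{\it Reduction to the cross.} For fixed $(n_1,n_2)$, the vector $(\langle Y,e_{\bn}\rangle)_{n_3\le M}$ is Gaussian
with mean $\bG^{(M)}(\te_{\bn})_{n_3\le M}$ and covariance $\eps^2I$. Since $\bG^{(M)}$ is lower triangular,
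$\widehat\te_{\bn}\sim N(\te_{\bn},\eps^2\up_{n_3}^2)$. Lemma~\ref{lem:matrix} and \eqref{thr} give
\[
96L\,\eps^2\up_m^2\ \le\ 8\nu C_{G1}L\,\eps^2m^{2r-1}\ \le\ \lambda_m^2\ \lesssim\ L\,\eps^2m^{2r-1}.
\]
Thus the exponential in Lemma~\ref{lem:scalar} is at most $e^{-8L}=\eps^8$ for every $\bn\in\Omega$. The sum of the
variances over $\Omega$ is at most $2^{2J}\eps^2C_{G2}M^{2r}\lesssim A^4\eps^{-6}$.

Apply Lemma~\ref{lem:scalar} to each $\bn\in\Omega$, bounding the minimum by $\lambda_{n_3}^2$ on $H$ and by
$\te_{\bn}^2$ off $H$. An index outside $\Omega$ is also outside $H$, and it contributes exactly $\te_{\bn}^2$ to the
risk. Therefore
\begin{equation}\label{split}
\EE\|\widehat f-f\|^2\lesssim\sum_{\bn\notin H}\te_{\bn}^2+\eps^2L\sum_{\bn\in H}n_3^{2r-1}+A^4\eps^2 .
\end{equation}

{\it The two sums.} By \eqref{weights}, $w_{\bn}\gtrsim N^{2\alpha}$ off $H$, so the first sum is
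$\lesssim A^2N^{-2\alpha}$. In the second sum, write $n_3^{2r-1}=\prod_in_i^{p_i-1}$ and sum over $n_{i_0}$ first.
Its range is $n_{i_0}^{p_{i_0}}\le N\prod_{i\ne i_0}n_i^{-p_i\alpha_i/\alpha}$, and $\sum_{n^p\le y}n^{p-1}\le y$ for
all $p\ge1$ and $y>0$. Hence
\[
\sum_{\bn\in H}n_3^{2r-1}\le N\prod_{i\ne i_0}\ \sum_{n\le N}n^{-1-p_i(\alpha_i/\alpha-1)}\lesssim NL^{\kappa},
\]
because each inner sum is bounded if $\alpha_i>\alpha$, and is at most $1+\log N\lesssim L$ if $\alpha_i=\alpha$.

By the choice of $N$,
\[
A^2N^{-2\alpha}=\eps^2L^{1+\kappa}N=\Delta\,L^{\mu+\mu\kappa}.
\]
This bounds the first two terms of \eqref{split}. The last term is at most $\Delta$ for small $\eps$, since $\mu<1$.
\done


\section{Convolution and triangular Toeplitz matrices.}

For $h$ in $L^1(0,\infty)$ or in $L^2(0,\infty)$, let $S_h(z)=\sum_{l\ge0}\big(\int_0^\infty h\ph_l\big)z^l$. In this
notation $b=(1-z)S_g$. We use two classical facts about Laguerre functions (Szeg\H{o} (1975), formulas (7.21.3) and
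(5.1.9)). For $t\ge0$ and $|z|<1$,
\begin{equation}\label{genfun}
|\ph_l(t)|\le1,\qquad (1-z)\sum_{l\ge0}\ph_l(t)z^l=e^{-st},\quad\text{where}\quad s=\frac{1+z}{2(1-z)} .
\end{equation}
Note that $\operatorname{Re}s>0$ and $s+1/2=1/(1-z)$.

\begin{lemma}\label{lem:conv}
Let Assumptions A1 and A2 hold. Then $S_{g*h}=b\,S_h$ for every $h\in L^2(0,\infty)$. Moreover, $b(0)\ne0$, and
\eqref{key} holds for all formal power series $a$ and all $m\ge1$, with constants depending only on $g$.
\end{lemma}

\noindent{\bf Proof.}
For fixed $z$, the series in \eqref{genfun} converges both uniformly in $t$ and in $L^2$. Integrating it against a
function $h$ in $L^1$ or $L^2$ shows that $(1-z)S_h(z)$ is the Laplace transform of $h$ at $s$. In particular,
$b(z)=G(s)$ and $b(0)=G(1/2)\ne0$. If $h\in L^2$, then $g*h\in L^2$, and its Laplace transform is the product of those
of $g$ and $h$. This gives $S_{g*h}=b\,S_h$.

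Next, let $k(t)=t^{r-1}/(r-1)!$, whose Laplace transform is $s^{-r}$. By Assumption A1, Taylor's formula reads
$g=B_rk+k*g^{(r)}$. Hence
\[
s^rG(s)=B_r+\int_0^\infty e^{-st}g^{(r)}(t)\,dt
\]
for $\operatorname{Re}s>0$, and by continuity for $\operatorname{Re}s\ge0$. The integral tends to $0$ as
$|s|\to\infty$ in this closed half-plane: it is $O(1/|s|)$ when $g^{(r)}$ is replaced by a step function, and step
functions are dense in $L^1$. So $(s+1/2)^rG(s)$ is continuous on the closed half-plane, tends to $B_r\ne0$ at
infinity, and has no zeros by Assumption A2. It follows that the analytic function
\[
v(z)=\frac{b(z)}{(1-z)^r}=(s+1/2)^rG(s),\qquad |z|<1,
\]
satisfies $1/K\le|v|\le K$ for some constant $K$.

If $a$ is a polynomial, Parseval's identity on the circles $|z|=\varrho$, $\varrho\uparrow1$, gives
$\|va\|\le K\|a\|$. The first $m$ coefficients of $va$ depend only on the first $m$ coefficients of $a$. Therefore
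$\|va\|_{[m]}\le K\|a\|_{[m]}$ for every formal series $a$. The same holds with $1/v$ in place of $v$, so
\[
K^{-1}\|a\|_{[m]}\le\|va\|_{[m]}\le K\|a\|_{[m]} .
\]
Replacing $a$ by $(1-z)^ra$ gives the first relation in \eqref{key}, and letting $m\to\infty$ gives the second.
\done


\begin{thebibliography}{99}

\bibitem{APR} Abramovich, F., Pensky, M., Rozenholc, Y. (2013). Laplace deconvolution with noisy observations.
{\it Electron. J. Stat.}, {\bf 7}, 1094--1128.

\bibitem{Ass} Assouad, P. (1983). Deux remarques sur l'estimation.
{\it C. R. Acad. Sci. Paris S\'er. I Math.}, {\bf 296}, 1021--1024.

\bibitem{BPP} Benhaddou, R., Pensky, M., Picard, D. (2013). Anisotropic de-noising in functional deconvolution model
with dimension-free convergence rates. {\it Electron. J. Stat.}, {\bf 7}, 1686--1715.

\bibitem{BPR} Benhaddou, R., Pensky, M., Rajapakshage, R. (2017). Anisotropic functional Laplace deconvolution.
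arXiv:1703.01665.

\bibitem{CCPR} Comte, F., Cuenod, C.-A., Pensky, M., Rozenholc, Y. (2017). Laplace deconvolution on the basis of time
domain data and its application to dynamic contrast-enhanced imaging. {\it J. R. Stat. Soc. Ser. B}, {\bf 79}, 69--94.

\bibitem{DMR} Dey, A.K., Martin, C.F., Ruymgaart, F.H. (1998). Input recovery from noisy output data, using
regularized inversion of the Laplace transform. {\it IEEE Trans. Inform. Theory}, {\bf 44}, 1125--1130.

\bibitem{DJ} Donoho, D.L., Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage.
{\it Biometrika}, {\bf 81}, 425--455.

\bibitem{KSU} K\"uhn, T., Sickel, W., Ullrich, T. (2015). Approximation of mixed order Sobolev functions on the
$d$-torus: asymptotics, preasymptotics, and $d$-dependence. {\it Constr. Approx.}, {\bf 42}, 353--398.

\bibitem{Neu} Neumann, M.H. (2000). Multivariate wavelet thresholding in anisotropic function spaces.
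{\it Statist. Sinica}, {\bf 10}, 399--431.

\bibitem{NvS} Neumann, M.H., von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and
application to adaptive estimation of evolutionary spectra. {\it Ann. Statist.}, {\bf 25}, 38--76.

\bibitem{Sze} Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society, Providence.

\bibitem{Var} Vareschi, T. (2015). Noisy Laplace deconvolution with error in the operator.
{\it J. Statist. Plann. Inference}, {\bf 157--158}, 16--35. Preprint version: arXiv:1303.7437.

\end{thebibliography}

\end{document}
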